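\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\rct}{\textnormal{rct}}
\newcommand{\obs}{\textnormal{obs}}
\newcommand{\eff}{\textnormal{eff}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\indic}{\bm{1}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\title{Short proofs of validity and efficiency for transporting treatment effects by calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treatment effect can be transported from a small experiment to a large observational population by regressing the experimental outcomes on a contrast learned from the observational data and averaging the predictions. \citet{li2026} showed that this procedure is asymptotically normal, gives valid confidence intervals, and is semiparametrically efficient. We give short, self-contained proofs of these results. One algebraic identity yields both the limiting distribution and the efficient influence function. Consistency of the variance estimate reduces to two norm bounds, which need none of the four extra conditions originally imposed for coverage. Two examples show that a moment condition and a nondegeneracy condition left implicit in the original statement cannot be omitted.
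\end{abstract}

\section{Introduction}
\label{sec:intro}

Experiments often cover only part of the population about which a decision must be made. Observational data may cover all of it, but with confounded or mismeasured outcomes. For instance, \citet{kluger2022} had crop rotation experiments at a few sites and satellite estimates of yield over a much larger region. They learned a treatment-control contrast from the satellite data and calibrated it to the experiments by linear regression.

\citet{li2026} proposed averaging such a calibrated contrast over the observational sample, and proved two theorems about the resulting estimator. The first gives asymptotic normality and confidence interval coverage, with no positivity assumption and with a possibly misspecified calibration. The second gives the efficient influence function and shows that the estimator attains the efficiency bound as the experimental share of the data vanishes.

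We reprove both theorems, with two simplifications. First, the rate condition makes the \emph{sum} of squared errors in the estimated regressors $o_p(1)$. The entire vector of estimated residuals is therefore within $O_p(1)$ of the true one, and variance consistency follows because no single regressor is of order $\sqrt n$. This replaces the longest part of the original argument, a series of H\"older and Minkowski bounds that uses moments of all orders. Second, we write any change in the estimand in terms of two expectations that vanish at the truth. The influence function can then be read off from three uses of one differentiation rule. The original derivation factors the likelihood, differentiates a matrix inverse, and matches seven terms against a proposed answer.

\subsection{Related work}

The estimand, the estimator and both theorems are due to \citet{li2026}, whose proofs are the only earlier ones we know. Our treatment of the point estimate condenses the normal-equation expansion in that paper. As there, sample splitting is exploited through a conditional Markov inequality; see also \citet{chernozhukov2018}.

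The variance estimate is of the sandwich type \citep{white1980}. \citet{kuchibhotla2018} analyze misspecified least squares through deterministic inequalities, and prove sandwich consistency for observed regressors under sixth moments. Estimated regressors are studied by \citet{pagan1984} and, for machine learning first stages, by \citet{battaglia2024}, who show that the usual inference is valid when measurement error is small relative to sampling error. The devices in our variance argument are also known. \citet{chernozhukov2018} compare estimated and true scores in empirical mean square, the largest regressor is used to control estimated residuals in \citet[Chapter~7]{hansen2022}, and the bound on that maximum under two moments is familiar from \citet{owen1990}.

Writing an influence function as a moment term plus a first-stage correction goes back to \citet{newey1994}, and \citet{kennedy2022} reviews shortcuts for such calculations. Our submodels are localized versions of the usual bounded tilts \citep[Chapter~25]{vandervaart1998}. Our contribution is to arrange these tools into shorter proofs with fewer hypotheses. The proofs use only textbook limit theorems and inequalities.

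Section~\ref{sec:estimand} defines the estimand and records the basic identity. Sections~\ref{sec:estimation} and~\ref{sec:efficiency} state the two theorems and compare them with the originals. Section~\ref{sec:examples} gives the examples and Section~\ref{sec:conclusion} closes. The proofs are in Appendix~\ref{sec:proofs}.

\section{The estimand}
\label{sec:estimand}

The experiment supplies i.i.d.\ pairs $(D_i,X_i)$, $1\le i\le n$, where $D_i$ measures the treatment effect and $X_i$ is a covariate vector. An independent observational study supplies i.i.d.\ triples $(Y_i,Z_i,X_i)$, $n<i\le n+N$, with outcome $Y_i$ and binary treatment $Z_i$. The subscripts $\rct$ and $\obs$ refer to the two laws, which are fixed, and $f_\rct,f_\obs$ are their covariate densities. Outcomes are integrable, and $r(X)=\Pr_\obs(Z=1\mid X)$ lies in $(0,1)$ almost surely, so that the contrast
\[
\Delta(x)=m_1(x)-m_0(x),\qquad m_z(x)=\e_\obs[Y\mid X=x,Z=z],
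\]
is defined. Given a basis $\psi:\real\to\real^p$, let $U=\psi(\Delta(X))$ and
\[
G=\e_\rct[UU^\top],\qquad c=\e_\rct[DU],\qquad b=\e_\obs[U].
\]

\begin{assumption}
\label{assump:basic}
The experimental covariate law is absolutely continuous with respect to the observational one. The expectations $G,c,b$ are finite and $G$ is invertible.
\end{assumption}

Put $\bar\beta=G^{-1}c$ and $\bar\alpha=G^{-1}b$. The calibrated effect is $\bar\mu(X)=\bar\beta^\top U$, and the estimand is its observational mean
\[
\bar\tau=\e_\obs[\bar\mu(X)]=b^\top G^{-1}c.
\]
The residual $\eps=D-\bar\mu(X)$ satisfies $\e_\rct[\eps U]=0$. We write
\[
\Omega=\e_\rct[\eps^2UU^\top],\qquad \Sigma=\e_\rct[(\eps\,\bar\alpha^\top U)^2],
\]
so that $\Sigma=\bar\alpha^\top\Omega\bar\alpha$ when $\Omega$ is finite.

For any other triple $(G',c',b')$ with $G'$ symmetric and invertible, expanding the right side shows that
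\begin{equation}
\label{eq:identity}
b'^\top G'^{-1}c'-\bar\tau=(b'-b)^\top\bar\beta+\alpha'^\top(c'-G'\bar\beta),
\qquad \alpha'=G'^{-1}b'.
\end{equation}
Both $b'-b$ and $c'-G'\bar\beta$ vanish at the true triple. Hence all we ever need to know about $\alpha'$ is that it converges to $\bar\alpha$. We apply~\eqref{eq:identity} to sample moments for Theorem~\ref{thm:inference} and to moments along a submodel for Theorem~\ref{thm:efficiency}.

\section{Estimation and inference}
\label{sec:estimation}

For a fixed number of folds $K$, the procedure of \citet{li2026} is as follows.
\begin{enumerate}
\item Split the observational indices at random into balanced folds $\ci_1,\dots,\ci_K$. Fit $\hat\Delta^{(-k)}$ on the observational data outside $\ci_k$, and set $\hat\Delta=K^{-1}\sum_k\hat\Delta^{(-k)}$.
\item Let $\hat U_i=\psi(\hat\Delta(X_i))$ for $i\le n$ and $\hat U_i=\psi(\hat\Delta^{(-k)}(X_i))$ for $i\in\ci_k$. Form
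\[
\hat G=\frac1n\sum_{i\le n}\hat U_i\hat U_i^\top,\qquad
\hat c=\frac1n\sum_{i\le n}D_i\hat U_i,\qquad
\hat b=\frac1N\sum_{i>n}\hat U_i.
\]
\item Compute $\hat\beta=\hat G^{-1}\hat c$, $\hat\alpha=\hat G^{-1}\hat b$, and the point estimate $\hat\tau=\hat b^\top\hat\beta$.
\item With $\hat\eps_i=D_i-\hat\beta^\top\hat U_i$ and $\hat R_i=\hat\eps_i\hat U_i$, estimate the variance by
\begin{equation}
\label{eq:V}
\hat V=\hat\alpha^\top\Big(\frac1{n^2}\sum_{i\le n}\hat R_i\hat R_i^\top\Big)\hat\alpha
+\frac1{N^2}\sum_{i>n}(\hat\beta^\top\hat U_i-\hat\tau)^2.
\end{equation}
\end{enumerate}
Below, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{2,\rct}$ and $\|\cdot\|_{2,\obs}$ are the $L^2$ norms under the two covariate laws, and $z_t$ is the standard normal $t$-quantile.

\begin{theorem}
\label{thm:inference}
Let Assumption~\ref{assump:basic} hold, and let $\e_\rct[D^2]$, $\e_\obs[|U|^2]$ and $\Omega$ be finite. Suppose that $n,N\to\infty$ with $n/N\to0$, and that for each $k$,
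\begin{equation}
\label{eq:rate}
\|\psi\circ\hat\Delta-\psi\circ\Delta\|_{2,\rct}
+\|\psi\circ\hat\Delta^{(-k)}-\psi\circ\Delta\|_{2,\obs}=o_p(n^{-1/2}).
\end{equation}
Then
\[
\sqrt n(\hat\tau-\bar\tau)\dto\mathcal N(0,\Sigma)
\qquad\text{and}\qquad n\hat V\pto\Sigma.
\]
If $\Sigma>0$, then $\Pr\big(|\hat\tau-\bar\tau|\le z_{1-\gamma/2}\hat V^{1/2}\big)\to1-\gamma$ for every $\gamma\in(0,1)$.
\end{theorem}

This is Theorem~1 of \citet{li2026} with four hypotheses removed. For coverage, that theorem also requires $L^{2+\epsilon}$ consistency of $\psi\circ\hat\Delta$, a fourth moment of $D$, all experimental moments of $U$, and all experimental moments of $\psi(\hat\Delta(X))$ with probability tending to one.

Our statement also spells out four points on which the original proof relies.
\begin{enumerate}
\item $\Omega$ is finite. The original takes this for granted by defining $\Sigma$ as $\bar\alpha^\top\Omega\bar\alpha$.
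\item $\e_\obs[|U|^2]$ is finite. The original proof obtains this from~\eqref{eq:rate}, which amounts to reading~\eqref{eq:rate} as a distance between square-integrable functions. Without that reading the conclusion is false (Section~\ref{sec:heavy}).
\item Coverage requires $\Sigma>0$. Without this it is false (Section~\ref{sec:degenerate}).
\item The covered parameter is $\bar\tau$. The original display has the transported average effect $\tau$ in its place. This is a misprint, since the interval shrinks to $\bar\tau$, which in general differs from $\tau$.
\end{enumerate}

\section{Semiparametric efficiency}
\label{sec:efficiency}

For efficiency, the two datasets are pooled into i.i.d.\ copies of $W=(Q,X,Y)$. Experimental units have $Q=2$ and $Y=D$, and observational units have $Q=Z$. Thus $\e_\rct=\e[\,\cdot\mid Q=2]$ and $\e_\obs=\e[\,\cdot\mid Q\ne2]$. Let $\rho=\Pr(Q=2)\in(0,1)$, $\Lambda=f_\rct/f_\obs$, and $m_2(x)=\e_\rct[Y\mid X=x]$, with $m_2=0$ where $\Lambda=0$.

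The model is nonparametric. Consider a submodel with densities $p_\theta$, where $p_0$ is the truth, and write $\partial$ for the derivative at $\theta=0$. Its score $s$ is given by $\partial p_\theta=sp_0$, and has mean zero and finite variance. As in the original proof, we work with \emph{smooth} submodels: the integrals defining $\rho,m_0(x),m_1(x),G,c,b$ can be differentiated under the integral sign, each product-rule term being integrable. We will verify that such submodels exist in a dense set of directions, so this convention places no further condition on $p_0$.

The efficiency bound $V_\eff$ is the supremum of $(\partial\bar\tau_\theta)^2/\e[s^2]$ over smooth submodels with nonzero score. The efficient influence function is the element $\varphi$ of the closed span of the scores for which $\partial\bar\tau_\theta=\e[\varphi s]$ in every such submodel.

\begin{theorem}
\label{thm:efficiency}
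Let Assumption~\ref{assump:basic} hold and let $\psi$ be continuously differentiable, with derivative $\dot\psi$. Put $\dot U=\dot\psi(\Delta(X))$ and
\begin{align*}
\iota&=\frac{\indic(Q=1)}{r(X)}\{Y-m_1(X)\}-\frac{\indic(Q=0)}{1-r(X)}\{Y-m_0(X)\},\\
\kappa&=\bar\beta^\top\dot U+\Lambda(X)\,\bar\alpha^\top\big[\{m_2(X)-\bar\mu(X)\}\dot U-U\dot U^\top\bar\beta\big],\\
\varphi&=\frac{\indic(Q\ne2)}{1-\rho}\{\bar\mu(X)-\bar\tau+\iota\kappa\}
+\frac{\indic(Q=2)}{\rho}\,\eps\,\bar\alpha^\top U.
\end{align*}
Then $V_\eff=\e[\varphi^2]$. If this is finite, $\varphi$ is the efficient influence function of $\bar\tau$, and $\rho V_\eff\to\Sigma$ as $\rho\to0$ with the experimental and observational laws held fixed.
\end{theorem}

This is Theorem~2 of \citet{li2026}, whose linear independence hypothesis implies that $G$ is invertible. The formula for $\kappa$ printed there has a misplaced parenthesis, which subtracts a matrix from a vector. Ours agrees with the expression used in the proof there.

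\section{Examples}
\label{sec:examples}

In both examples $Z$ is a fair coin independent of $X$, and $\bar X$ denotes the mean of the $N$ observational covariates.

\subsection{Heavy observational tails}
\label{sec:heavy}

Let $\psi(t)=(1,t)^\top$. In the experiment, let $X$ be uniform on $[-1,1]$ and let $D=X+\xi$ with $\xi$ an independent standard normal. In the observational study, let $X$ be symmetric stable of index $3/2$ and let $Y=ZX$. Then $\Delta(x)=x$, $\bar\beta=(0,1)^\top$ and $\bar\tau=0$. Take $\hat\Delta^{(-k)}=\Delta$ and $N=\lceil n^{5/4}\rceil$.

Every hypothesis of Theorem~\ref{thm:inference} holds except $\e_\obs[|U|^2]<\infty$. We have $\hat\tau=O_p(n^{-1/2})+\{1+o_p(1)\}\bar X$, and $N^{1/3}\bar X$ has a fixed stable law. Hence $\sqrt n\,\hat\tau$ is of order $n^{1/12}$ and has no limiting distribution.

\subsection{Zero asymptotic variance}
\label{sec:degenerate}

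Let $\psi(t)=t$. In the experiment, let $X=0$ and $D=1$. In the observational study, let $X$ be Bernoulli$(1/2)$ and let $Y=Z$. Then $\Delta\equiv1$, $\bar\tau=1$ and $\Sigma=0$. The estimates $\hat\Delta^{(-k)}(x)=1+x/n$ satisfy~\eqref{eq:rate}, and all variables are bounded. However,
\[
\hat\tau-\bar\tau=\frac{\bar X}{n},\qquad \hat V=\frac{\bar X(1-\bar X)}{n^2N}.
\]
Thus $(\hat\tau-\bar\tau)/\hat V^{1/2}$ diverges, and the coverage probability tends to zero.

\section{Conclusion}
\label{sec:conclusion}

The limiting distribution and the efficiency bound of the calibration estimator both come from the identity~\eqref{eq:identity}. Whenever $\Sigma>0$, the conditions that give asymptotic normality already give valid confidence intervals. We have kept the rate condition~\eqref{eq:rate} of \citet{li2026}. Relaxing it would in general call for a bias correction, for which the term $\iota\kappa$ is the natural starting point.

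\begin{thebibliography}{99}

\bibitem[Battaglia et~al.(2024)]{battaglia2024}
L.~Battaglia, T.~Christensen, S.~Hansen, and S.~Sacher.
Inference for regression with variables generated by AI or machine learning. arXiv:2402.15585, 2024.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins.
Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21:C1--C68, 2018.

\bibitem[Hansen(2022)]{hansen2022}
B.~E. Hansen. \emph{Econometrics}. Princeton University Press, 2022.

\bibitem[Kennedy(2022)]{kennedy2022}
E.~H. Kennedy. Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469, 2022.

\bibitem[Kluger et~al.(2022)]{kluger2022}
D.~M. Kluger, A.~B. Owen, and D.~B. Lobell.
Combining randomized field experiments with observational satellite data to assess the benefits of crop rotations on yields. \emph{Environmental Research Letters}, 17:044066, 2022.

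\bibitem[Kuchibhotla et~al.(2018)]{kuchibhotla2018}
A.~K. Kuchibhotla, L.~D. Brown, and A.~Buja.
Model-free study of ordinary least squares linear regression. arXiv:1809.10538, 2018.

\bibitem[Li(2026)]{li2026}
H.~H. Li. Transporting treatment effects by calibrating large-scale observational outcomes. arXiv:2605.07285, 2026.

\bibitem[Newey(1994)]{newey1994}
W.~K. Newey. The asymptotic variance of semiparametric estimators. \emph{Econometrica}, 62:1349--1382, 1994.

\bibitem[Owen(1990)]{owen1990}
A.~B. Owen. Empirical likelihood ratio confidence regions. \emph{The Annals of Statistics}, 18:90--120, 1990.

\bibitem[Pagan(1984)]{pagan1984}
A.~Pagan. Econometric issues in the analysis of regressions with generated regressors. \emph{International Economic Review}, 25:221--247, 1984.

\bibitem[van~der Vaart(1998)]{vandervaart1998}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

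\bibitem[White(1980)]{white1980}
H.~White. A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica}, 48:817--838, 1980.

\end{thebibliography}

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:inference}}

Let $U_i=\psi(\Delta(X_i))$ and, for $i\le n$, let $\eps_i=D_i-\bar\beta^\top U_i$ and $R_i=\eps_iU_i$. For an array $v$ indexed by the experimental units, put $\|v\|=(\sum_{i\le n}|v_i|^2)^{1/2}$, with no normalization. By the law of large numbers, $\|D\|$, $\|U\|$ and $\|R\|$ are $O_p(\sqrt n)$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:cs}
\Big|\sum_{i\le n}(\hat v_i\hat w_i^\top-v_iw_i^\top)\Big|
\le\|\hat v-v\|\,\|\hat w\|+\|v\|\,\|\hat w-w\|.
\end{equation}

\paragraph{The regressors.}
We first show that
\begin{equation}
\label{eq:close}
\|\hat U-U\|=o_p(1),\qquad \frac1N\sum_{i>n}|\hat U_i-U_i|^2=o_p(n^{-1}).
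\end{equation}
A variable $T\ge0$ is $o_p(1)$ whenever some conditional mean $\tilde T$ of it is, because $\Pr(T>t)\le\e[\min(1,\tilde T/t)]$ for $t>0$. Given $\hat\Delta$, the mean of $\|\hat U-U\|^2$ is $n\|\psi\circ\hat\Delta-\psi\circ\Delta\|_{2,\rct}^2$. Given the folds and $\hat\Delta^{(-k)}$, the mean of $(n/N)\sum_{i\in\ci_k}|\hat U_i-U_i|^2$ is at most $n\|\psi\circ\hat\Delta^{(-k)}-\psi\circ\Delta\|_{2,\obs}^2$. Both are $o_p(1)$ by~\eqref{eq:rate}, and summing over the $K$ folds gives~\eqref{eq:close}.

\paragraph{The point estimate.}
By~\eqref{eq:cs} and~\eqref{eq:close}, replacing each $\hat U_i$ by $U_i$ changes $\hat G$ and $\hat c$ by $o_p(n^{-1/2})$. The same is true of $\hat b$, by~\eqref{eq:close} and Jensen's inequality. The law of large numbers, Chebyshev's inequality and the central limit theorem now give
\begin{gather*}
\hat G\pto G,\qquad \hat b-b=O_p(N^{-1/2})+o_p(n^{-1/2})=o_p(n^{-1/2}),\\
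\sqrt n(\hat c-\hat G\bar\beta)=\frac1{\sqrt n}\sum_{i\le n}R_i+o_p(1)\dto\mathcal N(0,\Omega).
\end{gather*}
In particular, $\hat G$ is invertible with probability tending to one, $\hat\alpha\pto\bar\alpha$, and $\hat\beta-\bar\beta=\hat G^{-1}(\hat c-\hat G\bar\beta)=O_p(n^{-1/2})$. Identity~\eqref{eq:identity} yields
\[
\sqrt n(\hat\tau-\bar\tau)=o_p(1)+\hat\alpha^\top\sqrt n(\hat c-\hat G\bar\beta)\dto\mathcal N(0,\Sigma).
\]

\paragraph{The variance estimate.}
We have $\max_{i\le n}|U_i|=o_p(\sqrt n)$, since for $t>0$ a union bound gives
\[
\Pr\Big(\max_{i\le n}|U_i|>t\sqrt n\Big)\le t^{-2}\,\e_\rct\big[|U|^2\indic(|U|>t\sqrt n)\big]\to0.
\]
Also $\|\hat\eps\|\le\|D\|$, because $\hat\beta$ minimizes the residual sum of squares. The decompositions
\[
\eps_i-\hat\eps_i=(\hat\beta-\bar\beta)^\top U_i+\hat\beta^\top(\hat U_i-U_i),\qquad
\hat R_i-R_i=(\hat\eps_i-\eps_i)U_i+\hat\eps_i(\hat U_i-U_i)
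\]
therefore give the two bounds
\begin{align*}
\|\hat\eps-\eps\|&\le|\hat\beta-\bar\beta|\,\|U\|+|\hat\beta|\,\|\hat U-U\|=O_p(1),\\
\|\hat R-R\|&\le\|\hat\eps-\eps\|\max_{i\le n}|U_i|+\|D\|\,\|\hat U-U\|=o_p(\sqrt n).
\end{align*}
By~\eqref{eq:cs}, $n^{-1}\sum_i\hat R_i\hat R_i^\top=n^{-1}\sum_iR_iR_i^\top+o_p(1)\pto\Omega$. So $n$ times the first term of~\eqref{eq:V} tends in probability to $\Sigma$. Since $\hat\tau$ is the observational average of $\hat\beta^\top\hat U_i$, $n$ times the second term is at most
\[
\frac nN\,|\hat\beta|^2\cdot\frac1N\sum_{i>n}|\hat U_i|^2=o_p(1),
\]
by~\eqref{eq:close} and $\e_\obs[|U|^2]<\infty$. Hence $n\hat V\pto\Sigma$. When $\Sigma>0$, Slutsky's theorem gives the coverage statement. \qed

\subsection{Proof of Theorem~\ref{thm:efficiency}}

\paragraph{The derivative.}
Fix a smooth submodel, and use the subscript $\theta$ for quantities computed under $p_\theta$. A conditional mean $\e_\theta[h_\theta\mid A]$ is a ratio $\int_Ah_\theta p_\theta/\int_Ap_\theta$. If the numerator vanishes at $\theta=0$, the derivative of the denominator plays no role. Thus
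\begin{equation}
\label{eq:rule}
\e[h_0\mid A]=0\quad\Longrightarrow\quad
\partial\,\e_\theta[h_\theta\mid A]=\e[h_0s+\partial h_\theta\mid A].
\end{equation}
Apply this first to $Y-m_q(x)$ given $X=x$ and $Q=q$, for $q=0,1$. Subtracting the two results gives
\[
d:=\partial\Delta_\theta(X)=\e_\obs[\iota s\mid X],\qquad\text{so}\qquad \partial U_\theta=\dot Ud.
\]
By Assumption~\ref{assump:basic}, this holds almost surely under both covariate laws. Next apply~\eqref{eq:rule} to $\bar\beta^\top U_\theta-\bar\tau$ given $Q\ne2$, and to $U_\theta(Y-U_\theta^\top\bar\beta)$ given $Q=2$:
\begin{align*}
\partial(b_\theta-b)^\top\bar\beta&=\e_\obs\big[\{\bar\mu(X)-\bar\tau\}s+\bar\beta^\top\dot Ud\big],\\
\partial(c_\theta-G_\theta\bar\beta)&=\e_\rct\big[\eps Us+(\eps\dot U-U\dot U^\top\bar\beta)d\big].
\end{align*}
Since $G_\theta^{-1}b_\theta\to\bar\alpha$, identity~\eqref{eq:identity} shows that $\partial\bar\tau_\theta$ is the first line plus $\bar\alpha^\top$ times the second. In the last term of the second line, condition on $X$ and use $\e_\rct[h(X)]=\e_\obs[\Lambda(X)h(X)]$. The terms containing $d$ then add up to $\e_\obs[\kappa d]$, and
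\begin{equation}
\label{eq:derivative}
\partial\bar\tau_\theta=\e_\obs[\{\bar\mu(X)-\bar\tau\}s]+\e_\rct[\eps\,\bar\alpha^\top Us]+\e_\obs[\kappa d]=\e[\varphi s].
\end{equation}
The last equality is the tower property, and holds whenever $\varphi s$ is integrable. Because $h_0$ is centered in~\eqref{eq:rule}, the calculation remains valid if a constant is added to $s$.

\paragraph{The scores.}
Let $S_k=\{|Y-m_Q(X)|+|\Delta(X)|+|\varphi|\le k\}$. For a bounded $g(W)$ that vanishes off $S_k$, consider $p_\theta\propto(1+\theta g)p_0$, whose score is $g-\e[g]$. For $q=0,1$,
\[
m_{q,\theta}(x)-m_q(x)=\frac{\theta\,\e[\{Y-m_q(x)\}g\mid X=x,Q=q]}{1+\theta\,\e[g\mid X=x,Q=q]}.
\]
This is $O(\theta)$ uniformly in $x$, and is zero where $|\Delta(x)|>k$. Since $\psi$ is Lipschitz on bounded intervals, $(U_\theta-U)/\theta$ is uniformly bounded for small $\theta$. Dominated convergence and the finiteness of $G$, $c$, $b$ and $\e[|Y|]$ then show that the submodel is smooth. As $\Pr(S_k)\uparrow1$, these scores are dense among all square-integrable functions of mean zero.

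\paragraph{The bound.}
Suppose $\e[\varphi^2]<\infty$. Then $\e[\varphi]=0$, because $\e_\obs[\iota\mid X]=0$ and $\e_\rct[\eps U]=0$. By~\eqref{eq:derivative} and density of the scores, $\varphi$ is the efficient influence function and $V_\eff=\e[\varphi^2]$. The two terms of $\varphi$ have disjoint supports, so
\[
\rho V_\eff=\Sigma+\frac{\rho}{1-\rho}\,\e_\obs\big[\{\bar\mu(X)-\bar\tau+\iota\kappa\}^2\big].
\]
The last expectation is finite and does not depend on $\rho$. Hence $\rho V_\eff\to\Sigma$.

If instead $\e[\varphi^2]=\infty$, take $g=\varphi\indic(S_k)$. Equation~\eqref{eq:derivative} with $g$ in place of $s$ gives $\partial\bar\tau_\theta=\e[g^2]$. For large $k$ it follows that $V_\eff\ge\e[g^2]^2/\mathrm{Var}(g)\ge\e[g^2]$, and the right side tends to infinity with $k$. \qed

\end{document}
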